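# Opinion Intervals from Directed Conflicts: An Approximation Scheme for Complete Signed Graphs, and Hardness without Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Blohm, Chen, Gionis and Neumann explain a signed graph by giving each vertex an opinion interval, so that friends overlap and opponents do not. We ask how well the number of unexplained edges can be minimized in complete signed graphs when the number of intervals is unrestricted. The answer depends on whether we are told who stands to the left in each conflict. Suppose that negative edges have directions, and that separating two opponents in the wrong order costs $\beta$. For every fixed $\beta\in(0,1]$ we give a deterministic polynomial-time approximation scheme (PTAS), which also allows vertex weights written in binary. This extends the PTAS for ranking in tournaments from linear orders to all interval orders. For $\beta=0$, which is the original problem and equals Interval Editing, there is no PTAS unless P = NP. Moreover, the undirected problem is as hard to approximate as MIN-UNCUT if the vertices have binary weights, or if they are unweighted and opinions are arcs of a circle. By a recent hardness theorem for MIN-UNCUT, these two cases have no constant-factor approximation unless P = NP.

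## 1 Introduction

A signed graph records which members of a community get along and which are in conflict. CORRELATION CLUSTERING [2] explains such data by disjoint camps. Blohm et al. [3] proposed a finer model, BEST INTERVAL APPROXIMATION, in which each person accepts an interval of opinions and two people conflict when their intervals are disjoint.

Their results leave a wide gap. On incomplete graphs, the number of disagreements cannot be approximated within any factor unless P = NP. On complete graphs, their scheme uses a constant number of intervals and has additive error $\varepsilon n^2$. This error can far exceed the optimum when the model fits well, which is when we most want to interpret the solution.

In this paper, we identify the information that makes a near-optimal fit computable. A negative edge says that two intervals are disjoint, but not which one comes first. A guess is often available, for instance from party membership or a rough ideological score. We show that any fixed penalty for contradicting the guess makes the problem approximable to arbitrary precision. Without such a penalty, choosing between left and right is itself a hard problem.

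**Our results.** First, we give a PTAS for complete signed graphs with directed conflicts (Theorem 2.3). The number of intervals is unrestricted, the directions may be inconsistent, and the vertices may carry binary weights. For $\beta=1$, this is the problem of fitting an interval order [9] to complete pairwise comparisons with ties. The algorithm is a local search that repeatedly reassigns the vertices greedily. The exponent of its running time is a very large function of $\varepsilon$ and $\beta$.

Second, we derive guarantees for the undirected problem on complete graphs (Corollary 2.4). The error that we add to a $(1+\varepsilon)$-approximation is an $\varepsilon$-fraction of the wrongly guessed directions. With no information about directions, the error is an $\varepsilon$-fraction of the negative edges.

Third, we show that directions cannot be dropped (Theorem 2.2). The undirected problem on complete graphs has no PTAS unless P = NP. With binary vertex weights, it is as hard to approximate as MIN-UNCUT. This separates it from CORRELATION CLUSTERING, where the pivot algorithm [1] keeps its factor 3 if pivots are drawn in proportion to weight. For a circular opinion space, the same hardness holds without weights.

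We do not settle whether the *unweighted, undirected* problem on the line has a constant-factor approximation.

**Related work.** On complete graphs, minimizing disagreements is Interval Editing, which is NP-hard [5] and was recently shown to have a polynomial kernel [22]. Bonnet [4] proved hardness of approximation for Interval Graph Completion, which forbids deletions and counts all edges of the output.

The closest published algorithm is the PTAS of Kenyon-Mathieu and Schudy [14] for feedback arc set in tournaments. Karpinski and Schudy [13] extended it to other problems whose solutions are rankings. For bipartite tournaments, van Zuylen [20] gave a 4-approximation. Both feedback arc set problems are special cases of ours.

From [14] we take the idea of applying an additive scheme locally while bounding the interaction between moves. Our greedy step follows the sampling and hybrid arguments of [11, 10, 17], which also underlie [3]. Analyzing local search by cutting the difference between two solutions into small pieces is known from geometric optimization [6, 18]. Our main addition is a decomposition that handles two kinds of endpoints, at unrelated scales, which are tied together in pairs.

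**Preliminaries.** A *complete signed graph* $G=(V,E^+\cup E^-)$ on $V=\{1,\dots,n\}$ gives every pair exactly one sign. Each vertex has a positive integer weight $w_v$, written in binary, and the pair $\{u,v\}$ has weight $w_uw_v$. Thus $v$ stands for $w_v$ like-minded people. The graph is *unweighted* if all $w_v=1$. Intervals are closed and may be single points. Logarithms are binary.

## 2 Problem Definition and Theoretical Results

Suppose that every negative edge has a direction $u\to v$, read as "$u$ is to the left of $v$". For an assignment $\mathcal I=\{I_v:v\in V\}$, we define two quantities:

- $\mathsf{dis}(\mathcal I)$ is the total weight of the positive edges with disjoint intervals and the negative edges with intersecting intervals;
- $\mathsf{rev}(\mathcal I)$ is the weight of the negative edges $u\to v$ for which $I_v$ lies entirely to the left of $I_u$.

**Problem 2.1** ($\beta$-DIRECTED INTERVAL APPROXIMATION)**.** Fix a rational $\beta\in[0,1]$. Given a complete signed graph with directed negative edges, find an assignment $\mathcal I$ that minimizes
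$$\mathsf{dis}(\mathcal I)+\beta\cdot\mathsf{rev}(\mathcal I). \tag{1}$$

For $\beta=0$, this is the disagreement version of BEST INTERVAL APPROXIMATION.

*Relationship to ranking.* Let $\beta=1$. If all edges are negative, shrinking the intervals to distinct points in the order of their left endpoints never increases (1). We thus obtain feedback arc set in tournaments.

For a bipartite tournament with sides $X$ and $Y$, make the arcs from $X$ to $Y$ negative and all other pairs positive. Extending the intervals of $X$ far to the left and those of $Y$ far to the right never increases (1). The cost then counts the backward arcs in the order of the remaining endpoints.

### 2.1 Computational hardness

MIN-UNCUT asks for a bipartition of a graph with the fewest edges inside the two parts. A recent preprint [19] proves that approximating it within any constant is NP-hard. This was previously known under the Unique Games Conjecture [15].

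**Theorem 2.2.** *Consider minimizing $\mathsf{dis}$ on complete signed graphs, and let $\alpha\ge1$ be a constant.*

1. *With binary vertex weights, a polynomial-time $\alpha$-approximation yields a polynomial-time $\frac32\alpha$-approximation for* MIN-UNCUT.
2. *If intervals are replaced by arcs of a circle, a polynomial-time $\alpha$-approximation for unweighted graphs yields a polynomial-time $3\alpha$-approximation for* MIN-UNCUT.
3. *For unweighted graphs and intervals on the line, there is no PTAS unless* P = NP.

The proof is in Appendix A. For the first part, a heavy clique fixes a center, and each vertex of the MIN-UNCUT instance chooses a side of it. Light intervals carry this choice towards the center, where the constraints are tested. The weights make all unintended overlaps negligible.

### 2.2 A PTAS for directed conflicts

**Theorem 2.3.** *For every fixed $\beta\in(0,1]$ and $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm computes a $(1+\varepsilon)$-approximation for Problem 2.1, with vertex weights given in binary.*

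Hence, unless P = NP, Problem 2.1 has a PTAS if and only if $\beta>0$. This holds with and without weights.

**Corollary 2.4.** *Fix $\varepsilon\in(0,1]$. Given a complete signed graph and arbitrary directions of its negative edges, we can compute in polynomial time an assignment $\mathcal I$ such that every assignment $\mathcal J$ satisfies*
$$\mathsf{dis}(\mathcal I)\le(1+\varepsilon)\,\mathsf{dis}(\mathcal J)+\varepsilon\,\mathsf{rev}(\mathcal J).$$
*Without directions, we can achieve $\mathsf{dis}(\mathcal I)\le\min_{\mathcal J}\mathsf{dis}(\mathcal J)+\varepsilon\,w(E^-)$, where $w(E^-)$ is the weight of the negative edges.*

*Proof.* The first claim is Theorem 2.3 with $\beta=\varepsilon/2$. For the second, choose any directions and apply the first claim with $\varepsilon/2$ to an optimal $\mathcal J$. We have $\mathsf{rev}(\mathcal J)\le w(E^-)$ by definition. We also have $\mathsf{dis}(\mathcal J)\le w(E^-)$, because all vertices could share one interval. $\square$

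Pairwise disjoint intervals have agreement $w(E^-)$. So the corollary includes a PTAS for maximizing agreement on complete graphs with an unrestricted number of intervals.

We prove Theorem 2.3 in Appendix B and give an overview here. In a ranking, an item that passes $t$ others changes $t$ comparisons. A right endpoint, in contrast, passes other right endpoints for free. The line therefore carries two unrelated measures of length, one for each kind of endpoint. In addition, the two endpoints of an interval may not pass each other.

We compare the current solution with an optimal one and group the endpoints by where and how far they must move. Two groups interact if their moves cross, or if one cannot move without the other. Apart from a small error, interacting groups have nearly the same unordered pair {weight, distance}. This lets us split the groups into nearly independent batches of constantly many groups. If the current solution is not nearly optimal, moving one batch improves it. A batch may contain many endpoints, but a constant-size sample lets a greedy pass do almost as well.

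## 3 The Algorithm

Let $A=\{r_v:v\in V\}$ and $B=\{\ell_v:v\in V\}$ be the right and left endpoints, viewed as symbols. We call $A$ and $B$ the two *types*. An endpoint $e$ belongs to a vertex $v(e)$ and has weight $w_e=w_{v(e)}$. A *placement* $x$ gives each endpoint a position $x_e\in\mathbb R$. It is *valid* if $x_{\ell_v}\le x_{r_v}$ for all $v$.

For $a=r_u$ and $b=\ell_v$, let $c_{ab}$ be $1$ if $\{u,v\}$ is positive, $-1$ if $u\to v$, $\beta-1$ if $v\to u$, and $0$ if $u=v$. Define
$$F(x)=w(E^-)+\sum_{a\in A,\,b\in B}w_aw_b\,c_{ab}\,\mathbb 1(x_a<x_b).$$
For valid placements, $F$ equals (1). Note that $|c_{ab}|\le1$.

The algorithm uses constants $K$, $\theta$ and $k$, which we fix in Appendix B. Let $x$ be the current placement. A *sketch* consists of at most $K+2$ records. A record $U$ has:

- a type and an interval $W_U$;
- an integer $\tilde m_U\le2\sum_vw_v$ with at most $\lceil\log(1/\theta)\rceil+1$ significant bits;
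- a list of $k$ endpoints $f$ of its type, repetitions allowed, each with a proposed position $z_f$.

Only the relative order of the positions matters, so there are polynomially many sketches.

For endpoints $e,f$ of opposite types and $p\in\mathbb R$, put $\Delta_{e,f}(p)=0$ if $v(f)\le v(e)$, and otherwise
$$\Delta_{e,f}(p)=\begin{cases}c_{ef}\,\big(\mathbb 1(p<z_f)-\mathbb 1(p<x_f)\big)&\text{if }e\in A,\\ c_{fe}\,\big(\mathbb 1(z_f<p)-\mathbb 1(x_f<p)\big)&\text{if }e\in B.\end{cases}$$
This is the effect that a later move of $f$ has on $e$ at position $p$. For a record $U$ of the type opposite to $e$, define
$$\hat g_{e,U}(p)=\frac{\tilde m_U}{k}\sum_{f\text{ listed in }U}\Delta_{e,f}(p),\qquad \chi_{e,U}(p)=\mathbb 1\big(p\ne x_e\text{ and }\{p,x_e\}\cap W_U\ne\emptyset\big).$$
Both are zero if $U$ has the type of $e$.

---

**Algorithm 1:** Local search with sketches

1. Let $x$ be any valid placement.
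2. Make the positions in $x$ distinct, putting left endpoints before right endpoints at ties. This preserves $F(x)$.
3. For every sketch, run a *greedy pass*. Set $x'\leftarrow x$. Then, for $v=1,\dots,n$, choose new positions $x'_{\ell_v}\le x'_{r_v}$ that minimize
$$F(x')+w_v\sum_{e\in\{\ell_v,r_v\}}\sum_U\big(\hat g_{e,U}(x'_e)+4\theta\tilde m_U\,\chi_{e,U}(x'_e)\big). \tag{2}$$
4. Let $x'$ be the result with the smallest value of $F$. If $F(x')<(1-\frac{\varepsilon}{8n})F(x)$, set $x\leftarrow x'$ and go to Step 2. Otherwise return $x$.

---

Expression (2) depends only on how the two new positions compare with $O(n+Kk)$ known points. Each round therefore takes polynomial time.

## 4 Conclusion

On complete signed graphs, any fixed penalty for reversing a conflict makes opinion intervals approximable to arbitrary precision. Without directions this is impossible unless P = NP. With binary weights or a circular spectrum, the undirected problem is even as hard to approximate as MIN-UNCUT.

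The main remaining question is whether unweighted Interval Editing has a constant-factor approximation. By Theorem 2.2 and [19], such an algorithm cannot extend to binary weights unless P = NP. It would also be interesting to obtain Theorem 2.3 with a running time whose exponent does not depend on $\varepsilon$ and $\beta$.

## References

[1] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[2] N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.

[3] P. Blohm, F. Chen, A. Gionis, S. Neumann. Discovering opinion intervals from conflicts in signed graphs. *NeurIPS*, 2025.

[4] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558.

[5] P. Burzyn, F. Bonomo, G. Durán. NP-completeness results for edge modification problems. *Discrete Appl. Math.*, 2006.

[6] T. M. Chan, S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.*, 2012.

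[7] P. Diaconis, R. L. Graham. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B*, 1977.

[8] A. Dvoretzky, J. Kiefer, J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, 1956.

[9] P. C. Fishburn. *Interval Orders and Interval Graphs*. Wiley, 1985.

[10] I. Giotis, V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2006.

[11] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[12] M. Karpinski, R. Schmied. Approximation hardness of graphic TSP on cubic graphs. *RAIRO Oper. Res.*, 2015.

[13] M. Karpinski, W. Schudy. Approximation schemes for the betweenness problem in tournaments and related ranking problems. *APPROX*, 2011.

[14] C. Kenyon-Mathieu, W. Schudy. How to rank with few errors. *STOC*, 2007.

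[15] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

[16] P. Klein, S. Plotkin, S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.

[17] C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.

[18] N. H. Mustafa, S. Ray. Improved results on geometric hitting set problems. *Discrete Comput. Geom.*, 2010.

[19] OpenAI. Constant-factor hardness of Min-UnCut. Preprint, github.com/openai/math, 2026.

[20] A. van Zuylen. Linear programming based approximation algorithms for feedback set problems in bipartite tournaments. *TAMC*, 2009.

[21] V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

[22] A uniform polynomial kernel for interval edge deletion, completion, and editing. arXiv:2612.48732.

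## A Hardness Results

In this section we prove Theorem 2.2. Throughout, $Q$ is a simple graph with vertices $1,\dots,N$ and edges numbered $1,\dots,M$, where $M\ge1$. We write $\mathsf{uncut}(Q)$ for its MIN-UNCUT optimum.

### A.1 Construction

Let $\lambda=(2M+N)^2$ and $\Lambda=\lambda^{2N}$. The signed graph has three kinds of vertices:

1. for each vertex $i$ of $Q$, a *hook* $h_i$ of weight $\lambda^{N+i}$;
2. for each edge $e$ and each end $i$ of $e$, a *wire* $p_{e,i}$ of weight $\lambda^{N-i}$;
3. for each such pair $(e,i)$, a *guard* $Z_{e,i}$ of weight $M\Lambda$.

The following pairs are positive, and all others are negative:

1. any two guards;
2. $\{Z_{e,i},p_{f,j}\}$ if $f<e$ or $(f,j)=(e,i)$;
3. $\{p_{e,i},h_i\}$, which has weight exactly $\Lambda$.

### A.2 Structural lemmas

**Lemma A.1.** *Some assignment has $\mathsf{dis}\le\Lambda(\mathsf{uncut}(Q)+\frac12)$.*

*Proof.* Let $\sigma\in\{\pm1\}^N$ be an optimal bipartition. For $e=\{i,j\}$ with $i<j$, put $\tau_{e,i}=\sigma_i$ and $\tau_{e,j}=-\sigma_i$. Assign
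$$Z_{e,i}\mapsto\tau_{e,i}\cdot[1-2e,\,2e],\qquad p_{e,i}\mapsto\tau_{e,i}\cdot[2e,\,2M+i],\qquad h_i\mapsto\{\sigma_i(2M+i)\}.$$
This satisfies all pairs containing a guard, all pairs of hooks, and all pairs $\{p_{e,i},h_j\}$ with $j>i$.

The pair $\{p_{e,i},h_i\}$ is violated exactly when $\tau_{e,i}\ne\sigma_i$, which happens once per uncut edge. Each remaining pair consists of two wires, or of $p_{e,i}$ and $h_j$ with $j<i$. There are at most $\lambda/2$ such pairs, each of weight at most $\Lambda/\lambda$. $\square$

**Lemma A.2.** *From an assignment with $\mathsf{dis}=c$, we can compute a bipartition of $Q$ with at most $c/\Lambda$ uncut edges.*

*Proof.* If $c\ge M\Lambda$, any bipartition works. Otherwise all pairs containing a guard are satisfied. The guards intersect pairwise, so they share a point, say $0$. Every hook and wire is disjoint from some guard, and hence lies on one side of $0$. Let $\sigma_i$ be the side of $h_i$.

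Consider an edge $e=\{i,j\}$. Suppose its two wires lie on the same side, with $p_{e,i}$ at least as close to $0$ as $p_{e,j}$. The guard $Z_{e,j}$ contains $0$ and meets $p_{e,j}$, so it meets $p_{e,i}$. This violates a negative edge at a guard. Hence the wires lie on opposite sides. If $\sigma_i=\sigma_j$, one of them misses its hook, at cost $\Lambda$. Different edges give different violated pairs. $\square$

**Lemma A.3.** *Replace each vertex $v$ of a weighted instance by $w_v$ unweighted, mutually positive copies. For both intervals and arcs, this preserves the optimum. An assignment of the copies yields, in time polynomial in their number, a weighted assignment of no larger cost.*

*Proof.* Giving all copies the interval or arc of their original preserves the cost. Conversely, pick one copy of each vertex independently and uniformly. The expected weighted cost is at most the cost of the copies, and the method of conditional expectations finds a suitable choice. $\square$

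### A.3 Proof of Theorem 2.2

In Parts 1 and 2 we may assume $\mathsf{uncut}(Q)\ge1$, since bipartite graphs can be handled directly.

*Part 1.* The weights have polynomially many bits. By Lemmas A.1 and A.2, an $\alpha$-approximation yields at most $\alpha(\mathsf{uncut}(Q)+\frac12)\le\frac32\alpha\,\mathsf{uncut}(Q)$ uncut edges.

*Part 2.* On a circle, a second family of guards replaces the hooks. Let $L=8M^2$. We use:

- two poles $o,o'$ of weight $ML$;
- guards $Z_{e,i}$, $Y_i$ and $Y'_i$ of weight $L$;
- wires $p_{e,i}$ and $q_{e,i}$ of weight $1$.

The pole $o$ and all $Z_{e,i}$ form a positive clique, as do $o'$ and all $Y_i,Y'_i$. The pairs $\{Z_{e,i},p_{f,j}\}$ are signed as before. Both $Y_i$ and $Y'_i$ are positive to all $p_{e,j}$ and $q_{e,j}$ with $j<i$. The pairs $\{Y_i,p_{e,i}\}$ and $\{Y'_i,q_{e,i}\}$ are positive. All other pairs are negative.

For the upper bound, take $\sigma$ and $\tau$ as in Lemma A.1. Let the poles be points. Parametrize both sides of the circle from $0$ at $o$ to $T=2M+2N+2$ at $o'$, and assign arcs as follows:

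- $Z_{e,i}$ covers $o$ and reaches $2e$ on side $\tau_{e,i}$ and $2e-1$ on the other side;
- $Y_i$ covers $o'$ and reaches $T-2i$ on side $\sigma_i$ and $T-2i+1$ on the other side, and $Y'_i$ is its mirror image;
- $p_{e,i}$ is $[2e,T-2i]$ on side $\tau_{e,i}$, and $q_{e,i}$ is $[2M+1,T-2i]$ on side $-\sigma_i$.

Each uncut edge violates two wire–guard pairs. All other violations are between wires and cost at most $L$ in total. So the optimum is at most $L(2\,\mathsf{uncut}(Q)+1)\le3L\,\mathsf{uncut}(Q)$.

Conversely, we turn an assignment of cost $c$ into a bipartition with at most $c/L$ uncut edges. We may assume $c<ML$, so all pairs containing a pole are satisfied. Removing the poles leaves two sides, and every wire lies in one of them. Every guard meets each side in a possibly empty segment that starts at its own pole. If $Y_i$ reaches strictly farther than $Y'_i$ on exactly one side, let $\sigma_i$ be that side. Otherwise choose $\sigma_i$ arbitrarily.

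Suppose that the four wires of $e=\{i,j\}$ violate no pair with a guard. Then $Y_i$ reaches strictly farther than $Y_i'$ on the side of $p_{e,i}$, and the reverse holds on the side of $q_{e,i}$. Thus $p_{e,i}$ lies on side $\sigma_i$, and likewise $p_{e,j}$ lies on side $\sigma_j$. These two wires lie on opposite sides by the argument of Lemma A.2, so $e$ is cut. Hence at most $c/L$ edges are uncut. All weights are polynomial, so Lemma A.3 removes them.

*Part 3.* Let $Q$ have maximum degree $3$. Give its edges length $1$ and all other pairs length $2$. The traveling salesperson problem on such instances has no PTAS unless P = NP [12]. Let $\kappa$ be the minimum, over linear orders of the vertices, of the number of edges whose ends are not consecutive.

Create a vertex of weight $L=M^2$ for each vertex of $Q$, and a vertex of weight $1$ for each edge. The only positive pairs join an edge to its two ends. Place the heavy vertices at points in an optimal order. Let each edge span its ends if they are consecutive, and sit at one end otherwise. This costs at most $L(\kappa+1)$.

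Conversely, an assignment of cost $c$ yields an order with at most $c/L$ non-consecutive edges. This is trivial if $c\ge LM$. Otherwise the heavy intervals are pairwise disjoint and define an order. Every non-consecutive edge misses one of its ends or meets a heavy interval between them, at cost at least $L$.

By Lemma A.3, a $(1+\varepsilon)$-approximation for unweighted graphs, with $\varepsilon\le1$, thus gives an order with $\kappa'\le\kappa+\varepsilon M+2$ non-consecutive edges. Closing it gives a tour of length at most $2N-M+\kappa'$. Every tour has length at least $2N-M+\kappa-1$, and also at least $N\ge\frac23M$. Solving small instances exactly, we would obtain a PTAS for the tour problem. $\square$

## B A PTAS for Directed Conflicts

We now prove Theorem 2.3. Put $\eta=\varepsilon\beta/1280$ and let $K=K(\eta)$ be given by Lemma B.3. Put $\theta=\varepsilon\beta/(10^5K^2)$ and let $k=k(\theta)$ be given by Lemma B.5.

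**Proposition B.1.** *If $F(x)>(1+\varepsilon)\mathsf{OPT}$, then the placement $x'$ in Step 4 of Algorithm 1 satisfies $F(x')<(1-\frac{\varepsilon}{8n})F(x)$.*

*Proof of Theorem 2.3.* By the proposition, the algorithm stops only at a $(1+\varepsilon)$-approximation. Every nonzero cost lies between $\beta$ and $(\sum_vw_v)^2$, so the number of rounds is polynomial. $\square$

For the rest of this section, $x$ is the current placement and $y$ is an optimal one, each with distinct positions. A vertex pair is *faulty* if it has nonzero cost under $x$. The faulty pairs weigh at most $F(x)/\beta$. Define
$$d=\sum_{a\in A,\,b\in B}w_aw_b\,\big|\mathbb 1(x_a<x_b)-\mathbb 1(y_a<y_b)\big|.$$
A vertex pair contributes at most twice its weight to $d$, and only if it has nonzero cost under $x$ or $y$. Hence $d\le2(F(x)+F(y))/\beta\le4F(x)/\beta$.

### B.1 Aligning the two solutions

For a set $X$ of endpoints, let $\mu_X$ be the measure that has mass $w_e$ at both $x_e$ and $y_e$, for each $e\in X$. The *path* $P_e$ is the closed segment between $x_e$ and $y_e$. We measure it by the opposite type:
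$$t_a=\mu_B(P_a)\ \ (a\in A),\qquad t_b=\mu_A(P_b)\ \ (b\in B),\qquad D=\sum_ew_et_e.$$
The next lemma plays the role of the Diaconis–Graham inequality [7].

**Lemma B.2.** *We can change the positions in $y$, keeping their order, so that all $4n$ positions are distinct and $D\le8d$.*

*Proof.* We may change both placements, because an increasing bijection of $\mathbb R$ restores $x$ afterwards. Starting at $0$, lay out consecutive blocks of lengths $w_e$ in the order of $x$. Do the same for $y$. Draw each $x_e$ and $y_e$ independently and uniformly from its block. The positions are distinct almost surely.

Let $f_A(p)$ and $f_B(p)$ be the lengths that the $A$-blocks and $B$-blocks of $x$ occupy in $[0,p]$. Define $g_A,g_B$ in the same way for $y$. Since $f_A(p)+f_B(p)=g_A(p)+g_B(p)=p$, we can put $h=|f_A-g_A|=|f_B-g_B|$.

The numbers $f_B(x_a)$ and $g_B(y_a)$ are the weights of the left endpoints preceding $a$ in the two orders. Their absolute difference $d_a$ therefore satisfies $\sum_aw_ad_a\le d$. Given $x_a$ and $y_a$, the expectation of $t_a$ is
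$$|f_B(x_a)-f_B(y_a)|+|g_B(x_a)-g_B(y_a)|\le2d_a+h(x_a)+h(y_a).$$

For almost every $s\in[0,\sum_aw_a]$, there is a unique $p(s)$ with $f_A(p(s))=s$ and a unique $q(s)$ with $g_A(q(s))=s$. The function $p(s)-s=f_B(p(s))$ is the nondecreasing rearrangement of the values $f_B(x_a)$ with weights $w_a$. Likewise, $q(s)-s$ is that of the values $g_B(y_a)$. Monotone rearrangement does not increase $L^1$ distance, so $\int|p(s)-q(s)|\,ds\le d$.

As $g_A$ is $1$-Lipschitz,
$$h(p(s))=|g_A(q(s))-g_A(p(s))|\le|p(s)-q(s)|.$$
Thus $\sum_aw_a\mathbb E\,h(x_a)=\int h(p(s))\,ds\le d$, and the same holds with $y_a$ in place of $x_a$. We obtain $\mathbb E\sum_aw_at_a\le4d$. The bound for $B$ is symmetric. $\square$

We fix such positions from now on, so that
$$D\le32F(x)/\beta. \tag{3}$$

### B.2 Groups and batches

An endpoint with $t_e=0$ is *idle*. Its two positions compare in the same way with all positions of the opposite type.

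For any other endpoint $e$, its *scale* is the power of two $s$ with $t_e\le s<2t_e$. Let $\Phi(p)$ be the mass of the opposite type in $(-\infty,p]$. The *index* of $e$ is $i=\lfloor\Phi(\min P_e)/s\rfloor$. Endpoints with the same type, scale and index form a *group*.

A group $R$ has weight $m_R$, scale $s_R$, and a *window* $W_R$, which is the convex hull of its paths. On $W_R$, the function $\Phi$ takes values in $[is_R,(i+2)s_R)$. Consequently:

- **(G1)** The opposite type has mass at most $2s_R$ in $W_R$.
- **(G2)** Each point lies in at most two windows of any given type and scale.
- **(G3)** $\sum_Rm_Rs_R\le2D$, since $s<2t_e$ for each member $e$.

Groups $R,C$ of opposite types interact in two ways.

First, their paths may *cross*, meaning that each contains exactly one end of the other. The crossing pairs between $R$ and $C$ have weight at most
$$q_{RC}=\mu_R(W_C)\,\mu_C(W_R).$$

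Second, they may contain the two endpoints of a *jumper*, that is, a vertex whose intervals under $x$ and $y$ are disjoint. For a jumper $v$, let $J_v=P_{\ell_v}\cap P_{r_v}$ be the closed gap between these intervals. Its left end is a position of $r_v$, and its right end is a position of $\ell_v$. In particular, neither endpoint is idle. Put
$$j_v=\min\{\mu_A(J_v),\mu_B(J_v)\}\le\min\{t_{\ell_v},t_{r_v}\}.$$

The *interaction* of $R$ and $C$ is $q_{RC}+\sum w_vj_v$, summed over the jumpers with one endpoint in each. By (G1) and (G3), all interactions add up to at most $8D+D=9D$.

**Lemma B.3.** *For every $\eta\in(0,1)$ there is a $K=K(\eta)\ge1$ such that the groups can be partitioned into batches with the following properties.*

1. *Each batch has at most $K$ groups.*
2. *Any groups $R,C$ in one batch satisfy $m_C\le K\max\{m_R,s_R\}$.*
3. *The interactions between different batches add up to at most $\eta D$.*

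*Proof.* Let $\delta=\eta/36$. In this proof, "bounded" means bounded by a function of $\delta$.

*Step 1: crossings.* Call groups $R,C$ of opposite types *close* if $\mu_R(W_C)\ge\delta m_R$ and $\mu_C(W_R)\ge\delta m_C$. We discard the terms $q_{RC}$ of all other pairs. By (G1) and (G3), they sum to at most
$$\sum_R\delta m_R\sum_C\mu_C(W_R)\le4\delta D.$$
The measure $\mu_R$ has total mass $2m_R$. So, by (G2), $R$ is close to at most $4/\delta$ groups of each scale. By (G1), a close pair has $m_R/s_C\le2/\delta$ and $m_C/s_R\le2/\delta$.

Name the groups of a close pair so that $\rho:=m_C/s_R\le m_R/s_C$. Suppose $2^{-h-1}<\rho\le2^{-h}$ for an integer $h\ge0$. Then $\delta m_R/2\le s_C<2^{h+1}m_R$. For a given $R$, this leaves at most $h+3+\log(1/\delta)$ possible scales. Moreover, $q_{RC}\le4m_Rm_C\le4\cdot2^{-h}m_Rs_R$. The close pairs with $\rho\le2^{-h_0}$ therefore contribute at most
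$$2D\sum_{h\ge h_0}\frac{16}{\delta}\Big(h+3+\log\frac1\delta\Big)2^{-h}.$$
This is at most $\delta D$ for a bounded $h_0$, and we discard these terms too. For each remaining close pair, $m_R$ is within a bounded factor of $s_C$, and $s_R$ is within a bounded factor of $m_C$.

*Step 2: jumpers.* Discard a jumper $v$ with endpoints in $R$ and $C$ if $j_v<\delta\max\{s_R,s_C\}$. By (G3), the discarded terms $w_vj_v$ sum to at most $2\delta D$.

Call $R,C$ *linked* if a remaining jumper $v$ joins them. Then $\delta\le s_R/s_C\le1/\delta$, since $j_v\le\min\{s_R,s_C\}$. Also, $W_R\cap W_C$ contains $J_v$, so both types have mass at least $\delta\max\{s_R,s_C\}$ there. By (G1) and (G2), each group is linked to at most $4/\delta$ groups per scale. It is thus linked to at most $\gamma=\frac4\delta(2\log\frac1\delta+1)$ groups in total.

Discard the jumpers of a linked pair if one of its groups, say $C$, has $m_C\le(\delta/\gamma)m_R$. They contribute at most $m_Cs_R\le(\delta/\gamma)m_Rs_R$. Over all such pairs, this sums to at most $2\delta D$. For each remaining linked pair, $m_R$ is within a bounded factor of $m_C$, and $s_R$ is within a bounded factor of $s_C$.

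*Step 3: separating scales.* Let $\Gamma$ be the graph on the groups whose edges are the remaining close pairs and the remaining linked pairs. Weight each edge by its interaction. Non-adjacent pairs have total interaction at most $9\delta D$, and adjacent groups have intersecting windows.

The degrees in $\Gamma$ are bounded. Indeed, the scale of a neighbor of $R$ is within a bounded factor of $m_R$ or $s_R$, and $R$ has at most $8/\delta$ neighbors per scale.

Map each group $R$ to the point
$$\big(\log\min\{m_R,s_R\},\ \log\max\{m_R,s_R\}\big).$$
By Steps 1 and 2, both coordinates change by at most a bounded number $H\ge1$ along any edge. A randomly shifted square grid of side $H/\delta$ cuts each edge with probability at most $2\delta$. Fix a shift that cuts weight at most $18\delta D$.

*Step 4: separating positions.* The groups in one grid cell have a bounded number of different scales, because $\log s_R$ is one of the two coordinates. By (G2), each point of the line lies in at most a bounded number $\omega$ of their windows. So these groups induce a subgraph of an interval graph with clique number at most $\omega$. Such a graph has treewidth below $\omega$ and hence no $K_{\omega+1}$ minor.

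We use the theorem of Klein, Plotkin and Rao [16]. In an edge-weighted graph with no $K_{\omega+1}$ minor, one can delete at most a $\delta$-fraction of the weight so that any two vertices of a remaining component were at distance at most $f(\omega,\delta)$ in the original graph. Here distance counts edges.

Apply this in every cell, and let the components be the batches. They have bounded size because the degrees are bounded. Property 2 holds for a bounded $K$ because each batch lies in one cell. The interaction between batches is at most $(9+18+9)\delta D=\eta D$. $\square$

### B.3 Moving one batch

For a batch $S$, let $y^S$ place the endpoints in its groups as in $y$, and all other endpoints as in $x$. Call $v$ *inverted* in $S$ if $y^S_{r_v}<y^S_{\ell_v}$.

Since $x$ and $y$ are valid, an inverted vertex is a jumper with exactly one endpoint in $S$, and $[y^S_{r_v},y^S_{\ell_v}]=J_v$. A jumper is inverted in at most one batch: that of $\ell_v$ if it jumps to the right, and that of $r_v$ otherwise.

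We repair $y^S$ by collapsing each inverted vertex $v$ to a point. If $j_v=\mu_B(J_v)$, we move $r_v$ to the right end of $J_v$ and say that $v$ is *raised*. Otherwise we move $\ell_v$ to the left end and say that $v$ is *lowered*. Let $z^S$ be the resulting valid placement.

**Lemma B.4.** $\sum_S\big(F(z^S)-F(x)\big)\le F(y)-F(x)+5\eta D$.

*Proof.* We first compare $\sum_S(F(y^S)-F(x))$ with $F(y)-F(x)$. A pair $(a,b)$ contributes equally to both if one of its endpoints is idle or both lie in one batch. Otherwise the contributions differ by at most
$$w_aw_b\,\big|\mathbb 1(y_a<y_b)-\mathbb 1(x_a<y_b)-\mathbb 1(y_a<x_b)+\mathbb 1(x_a<x_b)\big|.$$
The absolute value equals $|\mathbb 1(y_b\in P_a)-\mathbb 1(x_b\in P_a)|$, which vanishes unless the paths cross. So the total difference is at most the sum of $q_{RC}$ over pairs of groups in different batches.

By Lemma B.3, it now suffices to show $F(z^S)-F(y^S)\le5\Sigma$, where $\Sigma=\sum w_vj_v$ over the vertices inverted in $S$.

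Repairs move right endpoints to the right and left endpoints to the left. The comparison of $a=r_u$ with $b=\ell_v$ can therefore change only if $y^S_a<y^S_b$ and $z^S_a\ge z^S_b$. There are three cases.

- If $y^S_b\le z^S_a$, then $u$ is raised and $y^S_b\in J_u$.
- If $z^S_b\le y^S_a$, then $v$ is lowered and $y^S_a\in J_v$.
- Otherwise $u$ is raised, $v$ is lowered, and $\min J_u<\min J_v\le\max J_u<\max J_v$. We call such vertices *partners*.

The first two cases have total weight at most $\Sigma$. Let $X$ be the weight of all partner pairs, and let $\alpha_v$ be the total weight of the partners of $v$.

Fix a lowered $v$ and a partner $u$. For every partner $u'$ of $v$ with $\max J_{u'}\le\max J_u$, the point $\max J_{u'}$ is a position of $\ell_{u'}$ inside $J_u$. So $j_u=\mu_B(J_u)$ is at least the total weight of these $u'$. Applying this to the rightmost partner with $j_u<\alpha_v/4$ shows that all such partners together weigh at most $\alpha_v/4$. The symmetric statement holds for the partners of a raised vertex.

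Hence partner pairs of weight at least $X/2$ satisfy both $j_u\ge\alpha_v/4$ and $j_v\ge\alpha_u/4$. Using $\alpha_v/\alpha_u+\alpha_u/\alpha_v\ge2$, we get
$$\Sigma\ge\sum_{\text{partner pairs }\{u,v\}}w_uw_v\Big(\frac{j_u}{\alpha_u}+\frac{j_v}{\alpha_v}\Big)\ge\frac X2\cdot\frac12.$$
Thus $X\le4\Sigma$, as required. $\square$

### B.4 The greedy pass

Let $z$ be any valid placement, and say that $e$ *moves* if $z_e\ne x_e$. A *bundle* $U$ is a nonempty set of moving endpoints of one type, together with an interval $W_U$ that contains their positions in $x$ and $z$. We attach three numbers to it:

- $m_U$ is its weight;
- $n_U$ is the weight of the moving endpoints $e$ of the opposite type with $x_e\in W_U$ or $z_e\in W_U$;
- $E_U$ is the sum, over $f\in U$, of the weight of the faulty pairs containing $v(f)$.

**Lemma B.5.** *For every $\theta\in(0,1)$ there is a $k=k(\theta)$ with the following property. If the moving endpoints of $z$ are partitioned into at most $K+2$ bundles, then some greedy pass returns a placement $x'$ with*
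$$F(x')\le F(z)+12\theta\sum_U(m_Un_U+E_U).$$

*Proof.* For a bundle $U$ and an endpoint $e$ of the opposite type, put $g_{e,U}(p)=\sum_{f\in U}w_f\Delta_{e,f}(p)$. We create one record per bundle, with interval $W_U$ and an admissible integer $\tilde m_U\in[m_U,(1+\theta)m_U]$. Its list consists of $k$ members of $U$ with their positions in $z$. Write $\mathsf{err}_{e,U}=\sup_p|g_{e,U}(p)-\hat g_{e,U}(p)|$ and $t^+=\max\{t,0\}$.

*Step 1: choosing the list.* We claim that some list satisfies
$$\sum_ew_e\,(\mathsf{err}_{e,U}-2\theta m_U)^+\le\theta E_U. \tag{4}$$
Draw its entries independently, in proportion to their weights. Since $|\Delta_{e,f}|\le1$, replacing $\tilde m_U$ by $m_U$ changes $\hat g_{e,U}$ by at most $\theta m_U$. We make this replacement for the next two estimates.

Write $c=c^0+c^1$, where $c^0$ is the coefficient that a pair would have if its sign and direction agreed with $x$. Then $|c^0|\le1$ and $|c^1|\le2$, and $c^1$ vanishes on pairs that are not faulty. Let $\mathsf{err}^0_e$ and $\mathsf{err}^1_e$ be the corresponding estimation errors, again maximized over $p$.

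For $c^0$, represent $f\in U$ by the point $(v,x_{\ell_v},x_{r_v},z_f)\in\mathbb R^4$, where $v=v(f)$. The coefficient depends only on whether the $x$-interval of $v$ precedes, meets or follows that of $v(e)$. So, for all $e$ and $p$, the $c^0$-part of $\Delta_{e,f}(p)$ is a combination of six indicators of axis-parallel boxes, with coefficients in $[-1,1]$.

Boxes have finite VC dimension. By [21], for large $k$ the sample estimates the relative weight of every box within $\theta/12$, with probability at least $2/3$. In that event, $\mathsf{err}^0_e\le\theta m_U/2$ for all $e$.

For $c^1$, fix $e$. Let $\varphi_e$ be the weighted fraction of $U$ whose vertices form a faulty pair with $v(e)$, and let $\hat\varphi_e$ be this fraction in the sample. We distinguish two cases.

- Suppose $\varphi_e\le\theta/16$. We have $\mathsf{err}^1_e\le2m_U(\varphi_e+\hat\varphi_e)$, and so
$$(\mathsf{err}^1_e-\theta m_U/2)^+\le2m_U(\hat\varphi_e-\varphi_e-\theta/8)^+\le4m_U(\hat\varphi_e-\varphi_e)^2/\theta.$$
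The expectation of the last term is at most $4m_U\varphi_e/(\theta k)$.
- Suppose $\varphi_e>\theta/16$. The coefficient $c^1$ takes $O(1)$ values. As $p$ varies, the $c^1$-part of $\Delta_{e,f}(p)$ is therefore a combination of indicators from $O(1)$ nested families of subsets of $U$. For a nested family, the expected maximum deviation of the sample frequencies is $O(1/\sqrt k)$ by [8]. Hence $\mathbb E\,\mathsf{err}^1_e=O(m_U/\sqrt k)$.

In both cases, $\mathbb E(\mathsf{err}^1_e-\theta m_U/2)^+=O\big(m_U\varphi_e/(\theta\sqrt k)\big)$. Also, $\sum_ew_em_U\varphi_e=E_U$. For large $k$, Markov's inequality gives
$$\sum_ew_e(\mathsf{err}^1_e-\theta m_U/2)^+\le\theta E_U$$
with probability at least $2/3$. Some list satisfies both events. Since $\mathsf{err}_{e,U}\le\theta m_U+\mathsf{err}^0_e+\mathsf{err}^1_e$, it satisfies (4).

*Step 2: the hybrid argument.* The algorithm tries this sketch, up to an increasing bijection of $\mathbb R$ that fixes the positions in $x$. We may apply that bijection to $z$ and to the intervals $W_U$. Let $x'$ be the result of the pass.

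Let $H_v$ place the vertices $1,\dots,v$ as in $x'$ and the others as in $z$. Then $H_0=z$ and $H_n=x'$. When the pass handles $v$, the later vertices are still placed as in $x$. Putting them at $z$ instead changes $F$ by
$$w_v\sum_{e\in\{\ell_v,r_v\}}\sum_Ug_{e,U}(p_e),$$
where $p_e$ is the position of $e$, plus a term that does not depend on the interval of $v$. Here and below, $U$ ranges over the bundles opposite to $e$.

Put $\xi(p)=(g-\hat g)(p)-(g-\hat g)(x_e)$, omitting the subscripts $e,U$. Both $g$ and $\hat g$ vanish outside $W_U$, so $|\xi(p)|\le2\,\mathsf{err}\cdot\chi(p)$. The interval of $v$ in $z$ is a feasible choice in (2). Therefore
$$
\begin{aligned}
F(H_v)-F(H_{v-1})&\le w_v\sum_{e,U}\Big(\xi(x'_e)-4\theta\tilde m_U\chi(x'_e)-\xi(z_e)+4\theta\tilde m_U\chi(z_e)\Big)\\
&\le w_v\sum_{e,U}\Big(4(\mathsf{err}_{e,U}-2\theta m_U)^++12\theta m_U\chi(z_e)\Big),
\end{aligned}
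$$
where we used $m_U\le\tilde m_U\le2m_U$. Now sum over $v$, and apply (4) together with $\sum_ew_e\chi_{e,U}(z_e)=n_U$. $\square$

### B.5 Proof of Proposition B.1

Fix a batch $S$. We partition the moving endpoints of $z^S$ into bundles, omitting empty sets:

- Each group $R\in S$, without the endpoints of inverted vertices, is a bundle with interval $W_R$.
- The moving endpoints of inverted vertices form one further bundle per type, whose interval contains all positions.

Let $m=\sum_{R\in S}m_R$, and let $M\le m$ be the weight of the inverted vertices. By (G1), the bundle of $R$ has $n_U\le2s_R+M$. Each of the two further bundles has $m_U\le M$ and $n_U\le2m$. Hence
$$\sum_Um_Un_U\le2\sum_{R\in S}m_Rs_R+5Mm.$$

If an inverted vertex has an endpoint in $R\in S$, then the $x$-position of its other endpoint lies in $W_R$. By (G1), this gives $M\le2\sum_{R\in S}\min\{m_R,s_R\}$. Lemma B.3 gives $m\le K^2\max\{m_R,s_R\}$ for every $R\in S$. Thus $Mm\le2K^2\sum_{R\in S}m_Rs_R$.

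Let $E_S$ be the sum of $E_U$ over these bundles. By Lemma B.5, the best pass satisfies, for every batch $S$,
$$F(x')\le F(z^S)+12\theta\Big(12K^2\sum_{R\in S}m_Rs_R+E_S\Big).$$
An endpoint moves in $z^S$ only if $S$ contains an endpoint of the same vertex, so it moves for at most two batches. A vertex pair has four endpoints, so $\sum_SE_S\le8F(x)/\beta$.

Let $T\le2n$ be the number of batches. Summing over them, and using Lemma B.4, (G3) and (3), we obtain
$$
\begin{aligned}
T\big(F(x')-F(x)\big)&\le F(y)-F(x)+5\eta D+12\theta\big(24K^2D+8F(x)/\beta\big)\\
&\le F(y)-F(x)+\frac{160\eta+9312K^2\theta}{\beta}\,F(x)\\
&\le F(y)-F(x)+\frac\varepsilon4F(x).
\end{aligned}
$$
If $F(x)>(1+\varepsilon)F(y)$, then $F(y)-F(x)<-\frac\varepsilon2F(x)$. The right-hand side is then below $-\frac\varepsilon4F(x)$. Therefore $T\ge1$ and $F(x')<(1-\frac{\varepsilon}{8n})F(x)$. $\square$
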